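\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\pmo}{\{\pm1\}}
\newcommand{\tern}{\{-1,0,1\}}
\newcommand{\negl}{\mathrm{negl}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{protocol}{Protocol}

\begin{document}

\title{Computationally obfuscated quantum random access codes\\ from one-way functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
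\maketitle

\begin{abstract}
A quantum random access code (QRAC) stores an $n$-bit string $x$ in a quantum state from which any chosen bit can be read with probability at least $p$. Lin and de Wolf asked whether such a code can be ``obfuscated'', so that little else is available, and proved that it cannot: some measurement always returns a string at expected Hamming distance at most $2p(1-p)n$ from~$x$.

We show that the answer changes when the measurement has to be efficient. Assume that quantum-secure one-way functions exist. Then for every constant $\gamma>0$ there are QRACs on $O(n)$ qubits, with public polynomial-time decoders and $p=\cos^2(\pi/8)\approx0.85$, such that every polynomial-size circuit given one encoding of a uniformly random $x$ gets at least $(1/2-\gamma)n$ bits wrong, except with negligible probability. Similar codes put the Lin--de Wolf bound out of efficient reach for every constant $p\in(1/2,1)$. Without cryptographic assumptions, a general polynomial-time method for attaining the bound from the decoders' circuits would imply $\mathsf{NP}\subseteq\mathsf{BQP}$. The proofs rest on the hardness of approximating independent sets. The value $\cos^2(\pi/8)$ uses the recent proof of factor-two hardness for vertex cover; older results give $p=0.77$.
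\end{abstract}

\section{Introduction}

\subsection{Quantum random access codes and obfuscation}

Reading a classical memory leaves it intact, so whoever can read any one of its bits can read them all. A quantum memory need not behave like this, since measurements disturb it. The quantum random access codes of Ambainis, Nayak, Ta-Shma and Vazirani~\cite{ANTV02} are a natural setting in which to study the difference. We write bits as $\pm1$ throughout.

\begin{definition}
An $(n,m,p)$-QRAC consists of $m$-qubit states $\rho_x$, one for each $x\in\pmo^n$, and $n$ measurements with outcomes $\pm1$, called the decoders. For all $x$ and $i$, the $i$th decoder applied to $\rho_x$ must return $x_i$ with probability at least $p$. We call $2p-1$ the bias.
\end{definition}

The best-known example has $n=2$, $m=1$ and success probability
\[
p_*=\cos^2(\pi/8)=\frac12+\frac1{2\sqrt2}\approx0.85 .
\]
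Once either of its decoders has been applied, the qubit is useless to the other. Lin and de Wolf~\cite{LdW25} asked whether a code with large $n$ can be ``obfuscated'' in a similar way, and pointed out that this would be attractive for cryptography. They then proved that it cannot. By an argument related to one of K\"onig and Terhal~\cite{KT08}, the pretty good measurement (PGM) of any QRAC returns a string $y$ whose Hamming distance from $x$ satisfies
\begin{equation}\label{eq:ldw}
\E[d_H(x,y)]\le 2p(1-p)\,n .
\end{equation}
At $p=p_*$ this gets three quarters of the bits right.

For cryptographic purposes the question does not end there. The PGM involves the inverse square root of an exponentially large matrix, and efficient implementations are known only for special ensembles (see~\cite{WVGL26}). At the same time, one cannot make recovery hard just by encrypting $x$. The decoders have to be efficient and public, and an attacker may run them weakly, in superposition, or backwards. If their error is well below $1/n$, then running them coherently one after another already recovers $x$~\cite{Gao15}. The same gentle-measurement argument rules out nontrivial one-time programs for deterministic functions~\cite{BGS13}. Known ways around this obstacle restrict the attacker's hardware~\cite{Liu14,Sta25}, use an oracle that only accepts classical queries~\cite{CLW26}, or pass to randomized functionalities~\cite{GM24,GLR25}. We refer to~\cite{GLQ26} for more on one-time programs and their link with QRACs. We know of no earlier result that prevents polynomial-time attackers from attaining~\eqref{eq:ldw} on every code with efficient decoders.

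\subsection{Our results: hiding most of $x$ from efficient measurements}

We show that obfuscated QRACs exist against efficient attackers, provided quantum-secure one-way functions exist. In all our results $x$ is uniformly random, and the attacker gets one copy of $\rho_x$ and no other information about $x$. The decoders are public polynomial-time algorithms that use no key or oracle. Define
\begin{equation}\label{eq:e}
e(p)=\min\bigl\{\tfrac12,\ (2+\sqrt2)(1-p)\bigr\}.
\end{equation}
Our main result, Theorem~\ref{th:main} in Section~\ref{sec:hamming}, gives an $(n,O(n),p)$-QRAC for all constants $p\in(1/2,1)$ and $\gamma>0$, on which every polynomial-size quantum circuit has
\[
d_H(x,y)\ge(e(p)-\gamma)\,n
\]
except with negligible probability. We have $e(p)=1/2$ for all $p\le p_*$. Thus any one bit can be read as reliably as in the 2-to-1 code, while an efficient attempt to read all bits does hardly better than tossing coins. Moreover $e(p)>2p(1-p)$ on the whole interval $(1/2,1)$, so the efficient version of~\eqref{eq:ldw} fails at every constant success probability.

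With a smaller bias we can hide much more (Theorem~\ref{th:obf} in Section~\ref{sec:security}). For every constant $\eta>0$, the same assumption gives codes with $p=1/2+n^{-\eta}$ on which efficient guesses correlate with $x$ no better than the guesses of someone who was shown $n^\eta$ bits. On the same scale, the PGM is worth at least $n^{1-4\eta}$ bits. In Section~\ref{sec:np} we drop the cryptographic assumption. A measurement attaining~\eqref{eq:ldw} can be chosen from the decoders alone, but we show that a general polynomial-time method for beating $e(p)$ by a constant would put $\mathsf{NP}$ in $\mathsf{BQP}$.

The idea is to hide an independent set. We give each vertex $v$ of a graph $G$ a $\pm1$-valued observable $R_v$, in such a way that non-adjacent vertices commute (Section~\ref{sec:observables}). An encoder who knows an independent set $I$ measures all $R_v$ with $v\in I$ on a maximally mixed state, and uses the outcomes as pads for the bits of $x$. A decoder does not know $I$. It measures the $R_v$ that it needs, and obtains the right pad whenever $v\in I$. Averaged over $x$, the quantum part of the codeword is maximally mixed. As a result, anyone who has $G$ can test how well an attacker's output correlates with the $R_v$. If $G$ has no large independent set, then an uncertainty relation says that no measurement correlates with many of them. A successful attacker therefore detects large independent sets, which is $\mathsf{NP}$-hard.

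If $I$ contains an $\alpha$-fraction of the vertices, this scheme has bias $\alpha$. A small gadget of anticommuting observables raises the bias to nearly $\sqrt\alpha$ (Section~\ref{sec:code}). Detecting independent sets is now known to be hard all the way up to $\alpha=1/2$~\cite{KR08,OAI26a,OAI26b}, and $\sqrt{1/2}$ is exactly the bias of the 2-to-1 code. Our encoder runs in polynomial time once it has the pair $(G,I)$, which does not depend on $x$. Remark~\ref{rem:encoder} explains when this pair can be sampled efficiently too.

Several ingredients come from elsewhere. The connection between graphs and joint measurability is studied in~\cite{HFR14}, and for Pauli observables in~\cite{McN25,MFP26}. The joint expectations of Pauli observables are not governed by the independence number alone~\cite{XSW24}, so we use reflections from a Coxeter group. The norm bound we need for these, Lemma~\ref{lem:khintchine}, is a known Khintchine-type inequality; see~\cite{CM25,OTY25}, and~\cite{HP93} for the free case. Encrypting a bit as the sign of a combination of anticommuting observables appears in work on uncloneable encryption~\cite{BBC24}. Obtaining hard instances by applying a PCP reduction to a pseudorandom generator is folklore.

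\section{Preliminaries}

For vectors, $\norm{\cdot}$ is the Euclidean norm and $\ip\cdot\cdot$ the inner product, so $\ip xy=n-2d_H(x,y)$ for $x,y\in\pmo^n$. For operators, $\norm\cdot$ is the operator norm. On a space of dimension $D$ we use the normalized trace $\tau(A)=\Tr(A)/D$. The positive part of a Hermitian matrix $A$ is $A_+$. A \emph{reflection} is a Hermitian unitary. Measuring a reflection means projecting onto one of its two eigenspaces, which takes one controlled application of it.\footnote{We allow arbitrary gates on a constant number of qubits. Compiling to a finite gate set changes all probabilities by exponentially small amounts, and our choices of parameters leave room for this.}

\subsection{Adversaries and obfuscation}

A \emph{family} of QRACs has one code for each sufficiently large value of a security parameter $\lambda$, with $n\ge\lambda$ and $n,m\le\mathrm{poly}(\lambda)$. It is \emph{efficiently decodable} if one polynomial-time quantum algorithm, given $1^\lambda$ and $i$, performs the $i$th decoder. An \emph{adversary} is a possibly non-uniform family of polynomial-size quantum circuits. We write $\negl(\lambda)$ for a function that is eventually smaller than every inverse polynomial.

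It is convenient to let the adversary abstain on position $i$ by answering $y_i=0$.

\begin{definition}\label{def:obf}
A family of QRACs is \emph{$t$-obfuscated} if every adversary that receives one copy of $\rho_x$, for uniformly random $x$, and outputs $y\in\tern^n$, satisfies
\[
\E\ip xy\le\sqrt t\cdot\E\norm y+\negl(\lambda).
\]
\end{definition}

Someone who is shown $t$ bits of $x$ and nothing else satisfies $\E\ip xy\le\sqrt t\,\E\norm y$ by Cauchy--Schwarz, and reaches equality by reporting those bits. So $t$ expresses the quality of the adversary's guesses as an equivalent number of bits. By~\eqref{eq:ldw}, the PGM achieves $\E\ip xy\ge(2p-1)^2n$ with $\norm y=\sqrt n$, which corresponds to $t=(2p-1)^4n$. Definition~\ref{def:obf} only concerns guesses for the bits of $x$; it is not a simulation-based notion of security.

\subsection{Graphs with a hidden independent set}

We use the following hardness results as black boxes.

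\begin{fact}\label{fact:pcp}
Let $\delta>0$ be a sufficiently small constant. In each of the three cases below, there is a deterministic polynomial-time map from 3-CNF formulas to simple graphs with the following property, where $M\ge2$ is the number of vertices. If the formula is satisfiable, the graph has an independent set of size at least $\alpha M$. Otherwise, all its independent sets have size at most $\mu$.
\begin{enumerate}
\item[(a)] $\alpha=1/2-\delta$ and $\mu=\delta M$ \textup{\cite{OAI26b}}. This also follows from the reduction of Khot and Regev~\textup{\cite{KR08}} and the proof of the Unique Games Conjecture~\textup{\cite{OAI26a}}.
\item[(b)] $\alpha=1-1/\sqrt2-\delta$ and $\mu=\delta M$ \textup{\cite{KMS17,DKKMS18,KMS23}}.
\item[(c)] $\alpha=M^{-\delta}$ and $\mu=M^\delta$ \textup{\cite{Has99,Zuc07}}.
\end{enumerate}
\end{fact}

By a \emph{quantum-secure one-way function} we mean a function computable in classical polynomial time that no adversary inverts with non-negligible probability. The construction of~\cite{HILL99}, whose analysis also applies to quantum adversaries, turns it into a pseudorandom generator $f:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. That is, no adversary distinguishes $f(h)$, for a uniform seed $h$, from a uniform $z\in\{0,1\}^{2\lambda}$ with non-negligible advantage. Membership in the image of $f$ is an $\mathsf{NP}$ statement, so Fact~\ref{fact:pcp} gives the following.\footnote{Some padding makes the number of vertices independent of $z$. Take $M$ to be a sufficiently large polynomially bounded power of two, and replace all vertices by almost equal numbers of mutually non-adjacent twins. In case~(c), first take a power of the graph under the OR product so that it has between $M^{1-\delta}$ and $M$ vertices; this raises the independence number to the same power. These steps change $\delta$ by a constant factor only.}

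\begin{fact}\label{fact:graphs}
Fix $f$, $\delta$ and one case of Fact~\ref{fact:pcp}. There is a polynomial-time map from $z\in\{0,1\}^{2\lambda}$ to graphs $G_z$ on the vertex set $\Z_M$, where $\lambda\le M\le\mathrm{poly}(\lambda)$ depends only on $\lambda$, such that for large $\lambda$:
\begin{itemize}
\item if $z$ is in the image of $f$, then $G_z$ has an independent set of size at least $\alpha M$;
\item otherwise, all independent sets of $G_z$ have size at most $\mu$.
\end{itemize}
\end{fact}

\subsection{Coxeter groups}

Let $G$ be a simple graph on a set $V$ of $M$ vertices. Its \emph{right-angled Coxeter group} $W$ has generators $g_v$ for $v\in V$, with relations $g_v^2=1$ for all $v$, and $g_ug_v=g_vg_u$ for all \emph{non-adjacent} $u,v$. The length $|w|$ of $w\in W$ is the least number of generators whose product is $w$. For each $v$, define the integer matrix $T_v$ acting on $\xi\in\Z^V$ by
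\begin{equation}\label{eq:T}
(T_v\xi)_u=\begin{cases}-\xi_v&\text{if }u=v,\\ \xi_u+2\xi_v&\text{if $u$ is adjacent to }v,\\ \xi_u&\text{otherwise.}\end{cases}
\end{equation}

\begin{fact}[{\cite[Chapters 1 and 4]{BB05}, \cite[Section 4.7]{Dav08}}]\label{fact:coxeter}\
\begin{enumerate}
\item[(i)] $|g_vw|=|w|\pm1$ for all $v\in V$ and $w\in W$.
\item[(ii)] For every $w\in W$, the descent set $\mathrm{Des}(w)=\{v:|g_vw|<|w|\}$ is independent in $G$.
\item[(iii)] The map $g_v\mapsto T_v$ extends to an injective homomorphism $w\mapsto T_w$.
\end{enumerate}
\end{fact}

The usual form of (ii) is that a descent set generates a finite subgroup. This implies our form, since two adjacent vertices generate an infinite dihedral group. The matrices in (iii) are the dual of the standard geometric representation, which is faithful by a theorem of Tits.

\section{Using a graph to build incompatible observables}\label{sec:observables}

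We want efficiently measurable reflections that commute on the independent sets of $G$, and are otherwise hard to measure jointly. Let $q$ be the least power of two with $q\ge2(9M)^M$. A \emph{key register} has basis $\{\ket\xi:\xi\in\Z_q^V\}$, so it consists of $O(M^2\log M)$ qubits. On it we define
\[
R_v\ket\xi=\ket{T_v\xi\bmod q}.
\]
Each $R_v$ is a permutation matrix whose square is $\id$, hence a reflection. By~\eqref{eq:T} it can be implemented in place with modular additions and one negation. If $u$ and $v$ are non-adjacent, then $R_u$ and $R_v$ commute.

Our uncertainty relation says that if $G$ has no large independent set, then all signed sums of the $R_v$ are small, up to one error term of tiny normalized trace.

\begin{theorem}\label{th:uncertainty}
Suppose all independent sets of $G$ have size at most $\mu$, where $1\le\mu\le M$. There is a positive semidefinite matrix $Z$ with $\tau(Z)\le10M\,2^{-M}$ such that
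\[
\sum_{v\in V}c_vR_v\ \le\ 5\sqrt\mu\,\norm c\,\id+Z\qquad\text{for all }c\in\tern^V.
\]
\end{theorem}

We first bound the same sums in the regular representation of $W$. Let $\Lambda_v\ket w=\ket{g_vw}$ on the Hilbert space $\ell^2(W)$. We include the short proof of the following inequality for completeness.

\begin{lemma}[cf.~\cite{CM25,OTY25}]\label{lem:khintchine}
If all independent sets of $G$ have size at most $\mu$, then $\norm{\sum_vc_v\Lambda_v}\le2\sqrt\mu\,\norm c$ for all $c\in\R^V$.
\end{lemma}

\begin{proof}
Let $P_v$ project onto the span of $\{\ket w:v\in\mathrm{Des}(w)\}$. By Fact~\ref{fact:coxeter}(i), $\Lambda_v$ exchanges the ranges of $P_v$ and $\id-P_v$, so $\Lambda_v=\Lambda_vP_v+P_v\Lambda_v$. By Fact~\ref{fact:coxeter}(ii), $\sum_vP_v\le\mu\,\id$. For a unit vector $\psi$ we get
\[
\Bigl|\bra\psi\sum_vc_v\Lambda_v\ket\psi\Bigr|\le2\sum_v|c_v|\,\norm{P_v\psi}\le2\norm c\,\Bigl(\sum_v\bra\psi P_v\ket\psi\Bigr)^{1/2}\le2\sqrt\mu\,\norm c .
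\]
This bounds the norm because the operator is Hermitian.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:uncertainty}]
Write $H_c=\sum_vc_vR_v$, and first let $c\in\R^V$ be a unit vector. Expand $\tau(H_c^{2M})$ as a sum over sequences of $2M$ vertices, and let $w\in W$ be the product of the corresponding generators.

A sequence with $w=1$ has normalized trace 1. Together these sequences contribute exactly $\bra1(\sum_vc_v\Lambda_v)^{2M}\ket1$, which is at most $(4\mu)^M$ by Lemma~\ref{lem:khintchine}.

For a sequence with $w\ne1$, the normalized trace is the probability that $(T_w-\id)\xi\equiv0\pmod q$ for a uniform $\xi\in\Z_q^V$. By Fact~\ref{fact:coxeter}(iii), the integer matrix $T_w-\id$ has a nonzero entry $a$, say in position $(u,v)$. The absolute row sums of the matrices in~\eqref{eq:T} are at most 3, so $|a|\le3^{2M}+1\le2\cdot9^M$. If we fix all coordinates of $\xi$ except $\xi_v$, the congruence in row $u$ has at most $\gcd(a,q)\le|a|$ solutions. Hence the probability is at most $2\cdot9^M/q\le M^{-M}$. The absolute values of the coefficients of all sequences add up to $(\sum_v|c_v|)^{2M}\le M^M$. Therefore
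\[
\tau(H_c^{2M})\le(4\mu)^M+1\le2(4\mu)^M .
\]
Put $\theta=5\sqrt\mu$. Every real $\zeta$ satisfies $\max\{\zeta-\theta,0\}\le\theta\,(\zeta/\theta)^{2M}$, so
\[
\tau\bigl((H_c-\theta\id)_+\bigr)\le10\sqrt\mu\,(4/25)^M .
\]
Now define
\[
Z=\sum_{c\in\tern^V}\bigl(H_c-\theta\norm c\,\id\bigr)_+ .
\]
All summands are positive semidefinite, so $H_c-\theta\norm c\,\id\le Z$ for each $c\in\tern^V$. There are $3^M$ summands, each with $\norm c\le\sqrt M$. Rescaling the bound for unit vectors gives $\tau(Z)\le10\sqrt{M\mu}\,(12/25)^M\le10M\,2^{-M}$.
\end{proof}

\section{Using an independent set to encode $x$}\label{sec:code}

The code has two integer parameters: a constant $K$ that controls the bias, and a number $L$ of blocks that share the same key registers. Let $G$ be a graph on $\Z_M$. We encode $n=LM$ bits, indexed by pairs $i=(b,j)\in[L]\times\Z_M$.

Fix $K$ pairwise anticommuting traceless Pauli observables $\Gamma_1,\ldots,\Gamma_K$ on $\lceil K/2\rceil$ qubits, and call such a set of qubits a \emph{data register}. Let $d$ be its dimension. For $u\in\R^K$ put $\Gamma(u)=\sum_au_a\Gamma_a$. Then
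\begin{equation}\label{eq:clifford}
\Gamma(u)^2=\norm u^2\,\id,\qquad\tau(\Gamma(u))=0,\qquad\tau(\Gamma(u)\Gamma(u'))=\ip u{u'} .
\end{equation}
In particular, $(\id\pm\Gamma(u))/d$ is a density matrix whenever $\norm u\le1$.

\begin{protocol}[The code of a graph $G$ and an independent set $I$]\label{prot:code}\

\noindent\textbf{Encoding} $x\in\pmo^n$:
\begin{enumerate}
\item Choose independent uniform shifts $s_1,\ldots,s_K\in\Z_M$. For $i=(b,j)$ and $a\in[K]$, put $v(i,a)=j+s_a$. Let $k_i$ be the number of $a$ for which $v(i,a)\in I$.
\item For each $a\in[K]$, prepare key register $a$ in the maximally mixed state, and measure the commuting reflections $R_v$, $v\in I$, on it. Call the outcomes $r_{a,v}$. Set $r_{a,v}=0$ for $v\notin I$.
\item For each $i$, let $u_i\in\R^K$ have entries $r_{a,v(i,a)}/\sqrt{k_i}$, or let $u_i=0$ if $k_i=0$. Prepare data register $i$ in the state $(\id+x_i\Gamma(u_i))/d$.
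\item Output $G$, the shifts $s$, the $K$ key registers and the $n$ data registers. Discard $I$ and $r$.
\end{enumerate}
\textbf{Decoding} bit $i$: For each $a\in[K]$, measure $R_{v(i,a)}$ on key register $a$, with outcome $r'_a$. Measure the reflection $\Gamma(r')/\sqrt K$ on data register $i$, and output the result.
\end{protocol}

Both procedures take polynomial time, and the decoder does not use $I$.

\begin{theorem}\label{th:code}
If $|I|\ge\alpha M$, then Protocol~\ref{prot:code} is a QRAC on $\lceil K/2\rceil n+O(KM^2\log M)$ qubits with bias at least $\sqrt\alpha-1/\sqrt K$. For $K=1$ the bias is at least $\alpha$.
\end{theorem}

\begin{proof}
The number of qubits is immediate. Fix $x$ and $i$, and condition on $s$, $r$ and $r'$. If $v(i,a)\in I$, then the encoder left key register $a$ in an eigenspace of $R_{v(i,a)}$, so $r'_a=r_{a,v(i,a)}$. By~\eqref{eq:clifford}, the expectation of $x_i$ times the output is
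\[
\ip{u_i}{r'}/\sqrt K=\sqrt{k_i/K}.
\]
The vertices $v(i,1),\ldots,v(i,K)$ are independent and uniform, so $k_i$ is binomial with parameters $K$ and $\alpha'=|I|/M\ge\alpha$. If $K=1$, then $\E\sqrt{k_i/K}=\alpha'$. In general,
\[
\E\bigl|\sqrt{k_i/K}-\sqrt{\alpha'}\bigr|\le\frac{\E|k_i/K-\alpha'|}{\sqrt{\alpha'}}\le\frac{\sqrt{\alpha'/K}}{\sqrt{\alpha'}}=\frac1{\sqrt K}.\qedhere
\]
\end{proof}

\section{Using pseudorandomness to bound all efficient measurements}\label{sec:security}

The main step is to bound an adversary's success by a quantity that can be estimated without knowing $I$. Fix a circuit that takes a codeword and outputs $y\in\tern^n$. Given the classical part $(G,s)$, it performs some POVM $\{Q_y\}$ on the key and data registers. This POVM is defined for every graph $G$ on $\Z_M$, whether or not $G$ has a large independent set.

Let $O_{i,a}$ be the reflection that acts as $R_{v(i,a)}$ on key register $a$ and as $\Gamma_a$ on data register $i$. Put $B_i=\sum_yy_iQ_y$, and define
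\[
C(G,s)=\sum_{i}\sum_{a=1}^K\bigl|\tau(B_iO_{i,a})\bigr|,\qquad N(G,s)=\sum_y\norm y\,\tau(Q_y).
\]

\begin{lemma}\label{lem:test}
The following hold for all $G$ and $s$.
\begin{enumerate}
\item[(a)] Let $I$ be any independent set of $G$, and encode a uniform $x$ by Protocol~\ref{prot:code} with shifts $s$. Then $\E\ip xy\le C(G,s)$ and $\E\norm y=N(G,s)$.
\item[(b)] If all independent sets of $G$ have size at most $\mu\le M$, then
\[
C(G,s)\le5K\sqrt{L\mu}\;N(G,s)+10Kn\,2^{-M}.
\]
\item[(c)] Given $G$, $s$ and the circuit, a quantum algorithm can estimate $C(G,s)$ and $N(G,s)$ with expected absolute error at most $\varepsilon$, in time polynomial in $n$, $1/\varepsilon$ and the size of the circuit.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the total dimension of the key and data registers.

(a) Define
\[
X_i=\frac1{\sqrt{k_i}}\sum_{a:\,v(i,a)\in I}O_{i,a},
\]
with $X_i=0$ if $k_i=0$. Let $\Pi_r$ be the projector on the key registers for the outcomes $r$ in step~2. On the range of $\Pi_r$, the operator $X_i$ acts as $\Gamma(u_i)$ on data register $i$. Hence the $X_i$ commute, and the quantum part of the codeword is
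\[
\sigma_x=\frac1D\sum_r\Pi_r\otimes\bigotimes_i\bigl(\id+x_i\Gamma(u_i)\bigr)=\frac1D\prod_i(\id+x_iX_i).
\]
Averaging over $x$ gives $\E[\sigma_x]=\id/D$ and $\E[x_i\sigma_x]=X_i/D$. The first identity shows that $\E\norm y=N(G,s)$. The second shows that $\E\ip xy=\sum_i\tau(B_iX_i)$. This is at most $C(G,s)$, since $X_i$ is a combination of the $O_{i,a}$ with coefficients in $[0,1]$.

(b) Fix $a$, and choose signs $\epsilon_i\in\pmo$ such that
\[
\sum_i|\tau(B_iO_{i,a})|=\sum_y\tau\Bigl(Q_y\sum_i\epsilon_iy_iO_{i,a}\Bigr).
\]
Write every data register in an eigenbasis of $\Gamma_a$. Fix $y$ and a block $b$, and let $y^b\in\tern^M$ be the part of $y$ in this block. The sum of $\epsilon_iy_iO_{i,a}$ over the positions $i=(b,j)$ is then block diagonal. Since $j\mapsto j+s_a$ is a bijection, each diagonal block equals $\sum_vc_vR_v$ on key register $a$, for some $c\in\tern^{M}$ with $\norm c=\norm{y^b}$. Apply Theorem~\ref{th:uncertainty}, sum over $b$, and use $\sum_b\norm{y^b}\le\sqrt L\,\norm y$. With $Z$ acting on key register $a$, we get
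\[
\sum_i\epsilon_iy_iO_{i,a}\ \le\ 5\sqrt{L\mu}\,\norm y\,\id+LZ .
\]
The $Q_y$ are positive semidefinite and add up to $\id$, so
\[
\sum_i|\tau(B_iO_{i,a})|\le5\sqrt{L\mu}\;N(G,s)+L\,\tau(Z).
\]
Summing over $a$ and using $n=LM$ proves the claim.

(c) Prepare the key and data registers in the maximally mixed state. Running the circuit on this state gives a $y$ with $\E\norm y=N(G,s)$. Alternatively, first measure $O_{i,a}$, with outcome $o\in\pmo$, and then run the circuit. The unnormalized state after outcome $o$ is $(\id+o\,O_{i,a})/(2D)$, so $\E[o\,y_i]=\tau(B_iO_{i,a})$. Estimate each of these $Kn+1$ expectations by the average of $\lceil(Kn/\varepsilon)^2\rceil$ independent samples.
\end{proof}

Parts (a) and (b) show that a successful adversary behaves differently on the two kinds of graph in Fact~\ref{fact:graphs}, and part (c) lets us see the difference.

\begin{theorem}\label{th:obf}
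Assume that quantum-secure one-way functions exist.
\begin{enumerate}
\item[(i)] For all constants $p\in(1/2,p_*)$ and $\gamma>0$, there is an efficiently decodable family of $(n,O(n),p)$-QRACs that is $\gamma n$-obfuscated.
\item[(ii)] For every constant $\eta>0$, there is an efficiently decodable family of $(n,O(n^2\log n),1/2+n^{-\eta})$-QRACs that is $n^\eta$-obfuscated.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a pseudorandom generator $f$ and the graphs of Fact~\ref{fact:graphs}. For every seed $h$, fix an independent set $I_h$ of size at least $\alpha M$ in $G_{f(h)}$. The state $\rho_x$ is obtained by choosing $h$ uniformly and running Protocol~\ref{prot:code} with $(G_{f(h)},I_h)$. Theorem~\ref{th:code} applies to every $h$, and therefore to this mixture.

We claim that for polynomially bounded $L$ this family is $t$-obfuscated, with
\[
t=25K^2L\mu=25K^2\,\frac\mu M\,n .
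\]
If not, some adversary has $\E\ip xy-\sqrt t\,\E\norm y\ge\varepsilon$ for an inverse polynomial $\varepsilon$ and infinitely many~$\lambda$. Put $\Phi(G,s)=C(G,s)-\sqrt t\,N(G,s)$. Then $|\Phi|\le P$, where $P=Kn+\sqrt{tn}$ is polynomially bounded. For these $\lambda$, Lemma~\ref{lem:test}(a) gives
\[
\E_{h,s}\bigl[\Phi(G_{f(h)},s)\bigr]\ge\varepsilon .
\]
A uniform $z\in\{0,1\}^{2\lambda}$ lies in the image of $f$ with probability at most $2^{-\lambda}$. So Lemma~\ref{lem:test}(b) gives
\[
\E_{z,s}\bigl[\Phi(G_z,s)\bigr]\le10Kn\,2^{-M}+P\,2^{-\lambda}=\negl(\lambda).
\]
Consider the following distinguisher. On input $z$, it computes $G_z$ and chooses uniform shifts $s$. Using Lemma~\ref{lem:test}(c), it computes an estimate $\widetilde\Phi\in[-P,P]$ of $\Phi(G_z,s)$ with expected absolute error at most $\varepsilon/4$. It accepts with probability $1/2+\widetilde\Phi/(2P)$. This circuit has polynomial size, and its advantage is at least $(\varepsilon/2-\negl(\lambda))/(2P)$ for infinitely many $\lambda$. That contradicts the security of $f$ and proves the claim.

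For (i), use case (a) of Fact~\ref{fact:pcp}. Since $2p-1<1/\sqrt2$, we can choose first $K$ and then $\delta$ so that
\begin{equation}\label{eq:params}
\sqrt{1/2-\delta}-1/\sqrt K>2p-1\qquad\text{and}\qquad25K^2\delta\le\gamma .
\end{equation}
Take $L=M^2$. Then $n=M^3$, the code has $O(n)$ qubits, and $t\le\gamma n$.

For (ii), use case (c) with $\delta\le\eta/2$, and take $K=L=1$. Then $n=M$. For large $\lambda$ the bias is at least $n^{-\delta}>2n^{-\eta}$, and $t=25n^\delta\le n^\eta$.
\end{proof}

\begin{remark}[Efficiency of the encoder]\label{rem:encoder}
The only step of the encoder that Fact~\ref{fact:pcp} does not make efficient is finding $I_h$. The encoder knows $h$, and hence a satisfying assignment of the formula behind $G_{f(h)}$. So the whole encoder runs in polynomial time if the reduction is \emph{constructive}, meaning that a large independent set can be computed in polynomial time from a satisfying assignment. Completeness of PCP reductions is normally proved in exactly this way, by writing the solution down. As constructivity is not part of the statements quoted in Fact~\ref{fact:pcp}, our theorems neither use it nor assert an efficient encoder.
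\end{remark}

\section{Lower bound on the Hamming distance for every $p$}\label{sec:hamming}

Theorem~\ref{th:obf} bounds an expectation, and only covers $p<p_*$. We now strengthen it to a bound that holds with overwhelming probability, and extend it to all $p$. Recall the function $e(p)$ from~\eqref{eq:e}.

\begin{theorem}\label{th:main}
Assume that quantum-secure one-way functions exist. For all constants $p\in(1/2,1)$ and $\gamma>0$, there is an efficiently decodable family of $(n,O(n),p)$-QRACs with the following property. Every adversary that receives one copy of $\rho_x$, for uniformly random $x$, and outputs $y\in\pmo^n$, satisfies
\[
\Pr\bigl[d_H(x,y)\le(e(p)-\gamma)\,n\bigr]\le\negl(\lambda).
\]
\end{theorem}

\begin{proof}
We may assume $\gamma\le1/2$.

\emph{The case $p<p_*$.} We use independent repetition and a moment argument in the style of~\cite{IK10}. Put $\beta=\gamma/2$, and take the family from the proof of Theorem~\ref{th:obf}(i), on $n_1$ bits say, with parameters that make it $\beta^2n_1$-obfuscated. Split a string of $n=\lambda n_1$ bits into $\lambda$ parts and encode them independently, each with its own seed. This is an efficiently decodable $(n,O(n),p)$-QRAC.

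Fix an adversary. Let $\phi_j\in[0,1]$ be the fraction of correct bits in part $j$, and let $\phi$ be the average of the $\phi_j$. Take indices $j_1,\ldots,j_k\in[\lambda]$ with $0\le k\le\lambda$, repetitions allowed, and put $U=\phi_{j_1}\cdots\phi_{j_k}$. We claim that there is a negligible $\nu=\nu(\lambda)$ such that
\begin{equation}\label{eq:step}
\E[U\phi_j]\le\frac{1+\beta}2\,\E[U]+\nu\qquad\text{whenever }j\notin\{j_1,\ldots,j_k\}.
\end{equation}

To see this, attack a single codeword as follows. Place it in part $j$, fill the other parts with encodings of fresh random strings, and run the adversary. We know those strings, so we can compute $U$. With probability $U$ output the adversary's guess for part $j$, and otherwise output the zero vector. For this attack, the two expectations in Definition~\ref{def:obf} are $n_1\E[U(2\phi_j-1)]$ and $\sqrt{n_1}\,\E[U]$. Hence that definition makes $\E[U(2\phi_j-1-\beta)]$ at most negligible, which is~\eqref{eq:step}. To obtain a single polynomial-size circuit family, and so a single $\nu$, we hardwire for each $\lambda$ the indices and the pairs $(G,I)$ of the other parts that maximize this last expectation.

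Let $F_k=\E[\phi^k]$, which is the average of $\E[U]$ over uniform $j_1,\ldots,j_k$. A uniform $j$ is one of these indices with probability at most $k/\lambda$, and in that case we use $\phi_j\le1$. So
\[
F_{k+1}\le\Bigl(\frac{1+\beta}2+\frac k\lambda\Bigr)F_k+\nu .
\]
Since $F_0=1$, we get $F_k\le(1/2+\beta)^k+k\nu$ for $k\le\beta\lambda/2$. Markov's inequality gives
\[
\Pr[\phi\ge1/2+2\beta]\le\Bigl(\frac{1+2\beta}{1+4\beta}\Bigr)^k+2^kk\nu .
\]
Take $k=\lceil c\log\lambda\rceil$ for a constant $c$. The second term is negligible, and the first is below any prescribed inverse polynomial once $c$ is large enough. Hence the probability is negligible. The event $\phi\ge1/2+2\beta$ is the same as $d_H(x,y)\le(1/2-\gamma)n$.

\emph{The case $p\ge p_*$.} Take a code from the first case on $n_0$ bits, with parameters $p_0<p_*$ and $\gamma_0>0$, and put
\begin{equation}\label{eq:pad}
n=\Bigl\lceil\frac{1-p_0}{1-p}\,n_0\Bigr\rceil\ge n_0 .
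\end{equation}
To encode $n$ bits, choose a uniformly random cyclic interval of $n_0$ positions and record which one it is. Encode the bits in the interval with this code, and store the others in the clear. Each bit is decoded with error at most $(n_0/n)(1-p_0)\le1-p$.

An attacker on the inner code can generate the interval and the clear bits itself. So, except with negligible probability, every adversary makes more than
\[
\Bigl(\frac12-\gamma_0\Bigr)n_0\ \ge\ \Bigl(\frac12-\gamma_0\Bigr)\frac{1-p}{1-p_0}\,(n-1)
\]
errors inside the interval. We have $1/(2(1-p_*))=2+\sqrt2$. If $p_0$ is close enough to $p_*$ and $\gamma_0$ is small enough, the right-hand side therefore exceeds $(e(p)-\gamma)n$ for large $\lambda$.
\end{proof}

\begin{remark}\label{rem:kms}
The preprints~\cite{OAI26a,OAI26b} only affect the constants. If we use case (b) of Fact~\ref{fact:pcp} in place of case (a), then all proofs in this paper go through with $p_*$ replaced by
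\[
p_*'=\tfrac12\Bigl(1+\sqrt{1-1/\sqrt2}\Bigr)>0.77,
\]
and with $2+\sqrt2$ replaced by $1/(2(1-p_*'))>2.17$. The resulting function $e(p)$ still exceeds $2p(1-p)$ for every $p\in(1/2,1)$.
\end{remark}

\section{Getting most of the bits is $\mathsf{NP}$-hard}\label{sec:np}

One might hope for a general rewinding procedure that uses the decoders as subroutines to attain~\eqref{eq:ldw}. Call a quantum algorithm a \emph{universal reader with error $\varepsilon$ for $p$} if it has the following behavior on every $(n,m,p)$-QRAC. Given circuits for the $n$ decoders and one copy of $\rho_x$, for uniformly random $x$, it outputs $y\in\pmo^n$ with $\E[d_H(x,y)]\le\varepsilon n$.

A universal reader is not told the states $\rho_x$, but this is no obstacle in principle. The minimax argument of~\cite[Section~4]{LdW25} extends as follows. Fix the decoders of an $(n,m,p)$-QRAC, and let $A_i$ be the POVM element of decoder $i$ for $+1$ minus the one for $-1$. Consider the tuples $(\sigma_x)$ of positive semidefinite matrices with total trace 1 that satisfy $x_i\Tr(A_i\sigma_x)\ge(2p-1)\Tr(\sigma_x)$ for all $x$ and $i$. They form a compact convex set. Each describes a QRAC together with a distribution on $x$, so by~\cite[Theorem~2]{LdW25} it has a POVM with
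\[
\sum_{x,y}d_H(x,y)\,\Tr(Q_y\sigma_x)\le2p(1-p)\,n .
\]
The left-hand side is bilinear, so by the minimax theorem one POVM works for all these tuples. That POVM depends only on the decoders and on $p$. Carrying it out is another matter.

\begin{theorem}\label{th:np}
Let $p\in(1/2,1)$ and $\gamma>0$ be constants. If there is a polynomial-time universal reader with error $e(p)-\gamma$ for $p$, then $\mathsf{NP}\subseteq\mathsf{BQP}$.
\end{theorem}

\begin{proof}
First let $p<p_*$. Choose $K$ and $\delta$ as in~\eqref{eq:params}, but with $\gamma^2/4$ in place of $\gamma$, and take $L=1$. Given a formula, compute the graph $G$ of Fact~\ref{fact:pcp}(a). We may assume that $n=M$ exceeds any fixed constant, as smaller graphs can be handled by exhaustive search.

Give the reader the decoders of Protocol~\ref{prot:code}, which we can write down without knowing an independent set. Stop it when its polynomial time bound is reached, and replace any invalid output by a fixed string in $\pmo^n$. This yields a circuit to which Lemma~\ref{lem:test} applies, with $N(G,s)=\sqrt n$.

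If the formula is satisfiable, then by Theorem~\ref{th:code} these decoders belong to an $(n,m,p)$-QRAC built from $G$. The reader achieves $\E\ip xy\ge2\gamma n$ on it, so $\E_s[C(G,s)]\ge2\gamma n$ by Lemma~\ref{lem:test}(a). If the formula is unsatisfiable, Lemma~\ref{lem:test}(b) gives
\[
\E_s[C(G,s)]\le5K\sqrt\delta\,n+10Kn\,2^{-M}\le\gamma n .
\]
Sampling $s$ and using Lemma~\ref{lem:test}(c), we can tell these cases apart in quantum polynomial time.

Now let $p\ge p_*$. Take Protocol~\ref{prot:code} on $n_0$ bits with success probability $p_0<p_*$, and pad it to $n$ bits as in~\eqref{eq:pad}. By supplying the interval and the clear bits ourselves, we turn the reader into an algorithm for the inner code. Its expected number of errors is at most $(e(p)-\gamma)n$. This is at most $(1/2-\gamma/2)n_0$ if $p_0$ is close enough to $p_*$ and $n_0$ is large. The argument above then applies with $p_0$ and $\gamma/2$.
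\end{proof}

\section{Open problems}

We do not know whether efficient attackers can be held to error near $1/2$ for some constant $p>p_*$. Our construction stops at $p_*$ for a concrete reason. By Jensen's inequality, the bias of Protocol~\ref{prot:code} is at most $\sqrt\alpha$ when $|I|=\alpha M$, so $p>p_*$ requires $\alpha>1/2$. In that case the vertices missed by a maximal matching form an independent set that contains at least $(2\alpha-1)M$ vertices of $I$, and an attacker can read all their pads. We suspect that the success probability of the 2-to-1 code is the true threshold.

\begin{conjecture}
For every constant $p>\cos^2(\pi/8)$ there are a constant $\gamma>0$ and a polynomial-time universal reader with error $1/2-\gamma$ for $p$.
\end{conjecture}

A second question is whether the two parts of Theorem~\ref{th:obf} can be combined, giving $n^\eta$-obfuscated codes with constant $p>1/2$. Even $n^{1-c}$-obfuscation, for some constant $c>0$, is open. It would follow from our proof if Fact~\ref{fact:pcp} held with constant $\alpha$ and $\mu=M^{1-\Omega(1)}$, but a different quantum construction might avoid that classical question.

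\end{document}
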